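\documentclass[11pt,onecolumn,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\eps{\varepsilon}
\newcommand\et{\tilde\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\re{\operatorname{Re}}
\newcommand\im{\operatorname{Im}}
\newcommand\rect{\mathcal{R}}
\newcommand\ten{\mathcal{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{ocorollary}{Corollary - O}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Noise threshold and sample complexity of dictionary learning without a limiting error}
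\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for thresholding based dictionary learning from noisy signals stop at a limiting error, which does not shrink with the number of signals. We show that for independent coefficients and independent subgaussian noise of unknown distribution this error can be removed altogether, provided the noise stays below a critical level. The level is exact for binary coefficients and asymptotically exact for sparse signs, in the sense that above it any two orthonormal bases can generate the same signals. Below it, one weighted signal mean turns a rough estimate of a dictionary with $K$ atoms into one with arbitrarily small error $\et$. For these coefficients, a bounded frame constant and constant signal to noise ratio this takes $O(K\log K\,\et^{-2})$ signals, for sparsity levels up to $K/2$. For incoherent dictionaries and sparsity levels proportional to the dimension we also give a polynomial time algorithm that needs no initialisation, no coefficient gap and no knowledge of the distributions.
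\end{abstract}

\section{Introduction}\label{sec:intro}
In dictionary learning we observe signals $y_n\in\R^d$, each a noisy combination of about $S$ out of $K$ unknown unit vectors $\phi_k$, the atoms. Collecting the atoms in a matrix $\Phi$, we have
\begin{align}\label{model}
y=\Phi x+r,
\end{align}
with sparse coefficients $x$ and noise $r$. From the point of view of source separation the atoms are the objects of interest, and the first thing to ask of a method is that it finds them to any precision once there are enough signals.

In \cite{sc15} Schnass analysed iterative thresholding and K means (ITKM) algorithms under a notably weak assumption on the noise, which only has to be subgaussian with some parameter $\rho$. The algorithms converge locally for sparsity levels up to order $d/\log K$, but only down to a limiting error. For coefficients of size one and a dictionary with coherence $\mu$ this error is roughly
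\begin{align}\label{floor}
K^2\exp\Big(-\frac{1}{98\max\{S\mu^2,\rho^2\}}\Big).
\end{align}
Informally, now and then the noise or the other atoms make thresholding pick the wrong support, and these signals bias the mean.

Later work has enlarged the region of convergence of thresholding based algorithms, \cite{pasc,rusc}, but keeps a limiting error. Global results allowing arbitrary precision are available for noiseless signals, \cite{nowh,iar}, while sum of squares methods reach linear sparsity in polynomial time with constant error, \cite{bks,mss}. For independent coefficients one can turn to independent component analysis, where overcomplete dictionaries are identifiable without noise, \cite{erko}, and can be learned under Gaussian noise, \cite{agms,gvx}. These methods rely on the vanishing higher cumulants of a Gaussian. General noise adds an unknown term to every cumulant. Identifiability under unknown noise is known if the noise splits into two independent blocks of coordinates, \cite{gll}. For the noise model of \cite{sc15} it has, as far as we know, been open whether the dictionary is determined by the distribution of the signals at all.

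In this paper we answer this question for independent coefficients. Every non-Gaussian subgaussian coefficient has a positive critical level. If $\rho$ is smaller, the corresponding atom is determined exactly, whatever the size and coherence of the dictionary. For binary coefficients this is sharp, and at the critical level we pass directly from exact identifiability to atoms that can be exchanged for arbitrary vectors. We then give an algorithm which, like ITKM, computes one weighted signal mean per atom. It needs a single iteration, works up to the critical level and has an error decaying as $N^{-1/2}$ in the number of signals. Combined with a semidefinite programme it learns incoherent overcomplete dictionaries from scratch, in polynomial time, to any precision and at linear sparsity. Finally we show that a limiting error like \eqref{floor} cannot be avoided if the noise may depend on the coefficients.

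The idea is to look at complex zeros of the moment generating function of the signals. Independent noise multiplies this function by an unknown factor, which changes its values but cannot move its zeros. Derivatives of generating functions at points where they do not vanish are an established tool, \cite{ye00,gvx}. Closer to us, Xiao et al., \cite{xiao}, use zeros of a source's characteristic function to construct functions whose expectation vanishes under all shifts, in a study of rotations of equally spaced mixtures. Zeros of subgaussian laws are studied for other purposes in \cite{bcg}. What we need in addition is the exact region in which subgaussian noise can create zeros of its own, together with estimates that remain useful in high dimension.

After fixing notation in Section~\ref{sec:notations}, we derive the noise threshold in Section~\ref{sec:ident}. Section~\ref{sec:algo} contains the algorithm with its local and global analysis, and Section~\ref{sec:discussion} a comparison with other results and open questions.

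\section{Notations and Conventions}\label{sec:notations}
A {\bf dictionary} is a $d\times K$ matrix $\Phi$ with unit norm columns $\phi_k$, where $K\geq d\geq2$. Its {\bf coherence} is $\mu=\max_{j\neq k}|\ip{\phi_j}{\phi_k}|$ and its {\bf frame constant} is $B=\|\Phi\|_{2,2}^2\geq K/d$. The {\bf distance} $d_s(\Phi,\Psi)$ is the minimum of $\max_k\|\phi_k-\psi_k\|_2$ over all sign changes and rearrangements of the atoms, and we assume that these have already been carried out. Transposition is denoted by $\star$, and $\ip{u}{v}=\sum_iu(i)v(i)$ is extended to $\CC^d$ without conjugation.

The {\bf generating function} of a random vector or variable $v$ is $M_v(u)=\E e^{\ip{u}{v}}$. We call $v$ {\bf subgaussian with parameter} $\rho$ if $M_v(u)\leq e^{\rho^2\|u\|_2^2/2}$ for all real $u$. In this case $v$ is centred and $M_v$ is entire.

We write $\rect(a,b)=\{z\in\CC:|\re z|\leq a,\ |\im z|\leq b\}$ and define the {\bf level} of a complex number by
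\begin{align}\label{level}
\lambda(a+ib)=\frac{\pi}{2|b|}\sqrt{\frac{\tanh u}{u}},\qquad u=\frac{\pi|a|}{2|b|},
\end{align}
with $\tanh(u)/u=1$ for $u=0$ and $\lambda=\infty$ on the real axis. The level decreases in $|a|$ and $|b|$, and $\lambda(z/t)=|t|\lambda(z)$ for real $t\neq0$. Since $u\coth u$ is $1$-Lipschitz and at least one, we also have
\begin{align}\label{levelcont}
\lambda\big((a+t)+i(b+t)\big)\geq e^{-t}\lambda(a+ib)\qquad\mbox{for }a,t\geq0,\ b\geq\pi.
\end{align}
The letter $C$ stands for constants that may change from line to line. They are universal unless a statement lists their dependencies.

\section{Dictionary Identification via Zeros}\label{sec:ident}
\subsection{Signal Model}
We use the model \eqref{model} with independent subgaussian coefficients $x(k)$, whose distributions may be unknown and different from each other. We abbreviate $m_k=M_{x(k)}$. The noise $r$ is independent of $x$ and subgaussian with parameter $\rho$. It may be skewed and anisotropic, and its coordinates may depend on each other in any way.

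Compared to \cite{sc15} we replace sign and permutation invariance by independence, do not normalise the signals, and scale the coefficients to size one rather than $1/\sqrt S$. Three kinds of coefficients will serve as examples. In each case $S=pK$ plays the role of the sparsity level.

\begin{definition}
Let $0<p\leq1/2$ and $0<\beta\leq1$. A random variable $\xi$ is {\bf binary} if it is a centred Bernoulli variable with success probability $p$. It is {\bf flat} if it takes the values $\pm1$ with probability $p/2$ each and is zero otherwise. It is {\bf $(p,\beta)$-sparse} if it is centred and
\begin{align*}
|\xi|\leq1,\qquad\P(\xi\neq0)\leq p,\qquad\P(|\xi|\geq\beta)\geq\beta p.
\end{align*}
\end{definition}
The last class requires no gap, so non-zero coefficients can be arbitrarily small.

\begin{definition}
The {\bf critical level} of a subgaussian variable $\xi$ is $\lambda(\xi)=\sup\{\lambda(z):M_\xi(z)=0\}$.
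\end{definition}
By Hadamard's factorisation theorem a zero-free $M_\xi$ is the exponential of a quadratic polynomial. So $\lambda(\xi)>0$ unless $\xi$ is Gaussian or constant.

For a binary variable set $L=\log\frac{1-p}{p}$, and for a flat one define $L\geq0$ by $\cosh L=\frac{1-p}{p}$. In both cases $L+i\pi$ is a zero of maximal level, and the critical level $\lambda_p$ is given by
\begin{align}\label{lambdap}
\lambda_p^2=\frac{\tanh(L/2)}{2L}=\frac{1+o(1)}{2\log(K/S)}\qquad\mbox{as }p=S/K\to0.
\end{align}
We will use the Kearns-Saul inequality, \cite{kesa,beko}, which states that a binary variable is subgaussian with parameter $\lambda_p$.

\subsection{The noise threshold}
Under our model the generating function of the signals factorises as
\begin{align}\label{factor}
M_y(u)=M_r(u)\prod_km_k(\ip{\phi_k}{u}).
\end{align}
Each zero of $m_k$ produces a complex hyperplane of zeros with normal $\phi_k$. The next theorem tells us where such zeros cannot be imitated by the noise.

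\begin{theorem}\label{th:zerofree}
If a real variable $\xi$ is subgaussian with parameter $\rho$, then $M_\xi(z)\neq0$ whenever $\lambda(z)>\rho$. Conversely, every non-real $z$ is a zero of $M_\xi$ for some $\xi$ that is subgaussian with parameter $\lambda(z)$.
\end{theorem}
On the imaginary axis this is the classical bound of Mandelstam and Tamm, \cite{mata}. Trigonometric minorants were used for a related bound in \cite{male}.

\begin{proof}
There are no real zeros. After conjugating $z$ and multiplying $\xi$ by a real number we may assume that $z=L+i\pi$ with $L\geq0$. The converse is then the Kearns-Saul inequality.

For the first claim suppose that $M_\xi(L+i\pi)=0$. Let first $L>0$ and $\tau=\tanh(L/2)$. By Lemma~\ref{lem:minorant} there are $c_1,c_2\in\R$ such that
\begin{align*}
e^{2Lt}-(1+L\tau+2Lt)\geq e^{Lt}(c_1\cos\pi t+c_2\sin\pi t)\qquad\mbox{for all }t\in\R.
\end{align*}
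We insert $t=\xi-\tau/2$ and take expectations. The right hand side vanishes, and since $\E\xi=0$ we get $e^{-L\tau}M_\xi(2L)\geq1$. Hence $2L^2\rho^2\geq L\tau$, that is $\rho\geq\lambda(z)$. For $L=0$ the lemma gives $t^2-\frac14\geq c_1\cos\pi t+c_2\sin\pi t$, so that $\rho^2\geq\E\xi^2\geq\frac14=\lambda(z)^2$.
\end{proof}

\begin{theorem}\label{th:threshold}
(a) Let $y=\Phi x+r$ and $\tilde y=\Psi\tilde x+\tilde r$ follow our model with noise parameter $\rho$, where the numbers of atoms and all distributions may differ. If $y$ and $\tilde y$ have the same distribution, then every atom $\phi_k$ with $\lambda(x(k))>\rho$ is, up to sign, an atom of $\Psi$. This remains true if independent Gaussian vectors of any covariance are added to $y$ and $\tilde y$.

(b) Assume that $x(k)$ is subgaussian with parameter $\rho$, and let $\Psi$ arise from $\Phi$ by replacing $\phi_k$ with any unit vector $\psi$. Then there are admissible noise vectors $r,\tilde r$ such that $\Phi x+r$ and $\Psi x+\tilde r$ have the same distribution. If all $x(k)$ are subgaussian with parameter $\rho$, the same holds for any two orthonormal bases $\Phi,\Psi$.
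\end{theorem}

Let us see what this means for our examples. For binary coefficients (a) applies if $\rho<\lambda_p$ and (b) if $\rho\geq\lambda_p$. So the threshold is exact for all $d$, $K$ and $p$, and there is no intermediate range in which the dictionary is determined only approximately.

A flat variable is the difference of two independent binary variables $\xi,\xi'$ with success probability $p'\leq1/2$, where $2p'(1-p')=p$, and these have the same $L$. For $t\geq0$ we have $\log M_\xi(t)\leq\lambda_p^2t^2/2$. We also have $\log M_\xi(-t)\leq p'(1-p')t^2/2$, because $(\log M_\xi)''\leq p'(1-p')$ on the negative axis. So (b) applies once $\rho^2\geq\lambda_p^2+p/2$, and \eqref{lambdap} is the asymptotically exact threshold. With coefficients of size $1/\sqrt S$ and noise parameter $1/\sqrt d$, the standard example in \cite{sc15}, the transition happens at $d\approx2S\log(K/S)$.

\begin{proof}
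(a) Pick a zero $\zeta$ of $m_k$ with $\lambda(\zeta)>\rho$. By \eqref{factor}, $M_{\tilde y}=M_y$ vanishes on the hyperplane $\mathcal H=\{u\in\CC^d:\ip{\phi_k}{u}=\zeta\}$. Entire functions on $\mathcal H$ have no zero divisors, so one of the factors of $M_{\tilde y}$ vanishes identically on $\mathcal H$. A Gaussian factor has no zeros. The noise factor is non-zero at $\zeta\phi_k\in\mathcal H$, by Theorem~\ref{th:zerofree} applied to $\ip{\phi_k}{\tilde r}$. So $M_{\tilde x(j)}(\ip{\psi_j}{u})=0$ on $\mathcal H$ for some $j$. If $\psi_j\neq\pm\phi_k$, there is $u\in\mathcal H$ with $\ip{\psi_j}{u}=0$, where this factor equals one. Hence $\psi_j=\pm\phi_k$.

(b) Let $x'$ be an independent copy of $x$. Take $r=\psi x'(k)$ and $\tilde r=\phi_kx'(k)$ for the first claim, and $r=\Psi x'$ and $\tilde r=\Phi x'$ for the second.
\end{proof}

\subsection{The role of independence}
For thresholding and averaging it is essentially enough that the noise is centred and subgaussian given the coefficients. Under this weaker assumption no method can avoid an error with the same dependence on $\rho$ as in \eqref{floor}, up to the constant in the exponent.

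\begin{proposition}\label{prop:floor}
Let $0<\rho\leq1$ and $\delta=(1+e^{2/\rho^2})^{-1}$, and let $x(1)$ be symmetric with $|x(1)|\leq1$. Let $\Psi$ arise from $\Phi$ by replacing $\phi_1$ with a unit vector $\psi$ satisfying $\|\psi-\phi_1\|_2\leq\delta$. Then we can write $\Phi x+r=\Psi\tilde x+\tilde r$, where $\tilde x$ is distributed like $x$, and where $r$ given $x$ and $\tilde r$ given $\tilde x$ are subgaussian with parameter $\rho$.
\end{proposition}
\begin{proof}
Independently of $x$, let $(v,\sigma)$ equal $\big(\frac{\phi_1+\psi}{2(1-\delta)},1\big)$ with probability $1-\delta$ and $\big(\frac{\phi_1-\psi}{2\delta},-1\big)$ with probability $\delta$. Then $\E v=\phi_1$ and $\E\sigma v=\psi$. Each of the vectors $v$ and $\sigma v$ takes two values at distance at most $2$. By the Kearns-Saul inequality their centred versions have squared parameter at most $2/\log\frac{1-\delta}{\delta}=\rho^2$. Now let $\tilde x$ be $x$ with its first entry multiplied by $\sigma$, which by symmetry is independent of $(v,\sigma)$. Set $r=x(1)(v-\phi_1)$ and $\tilde r=\tilde x(1)(\sigma v-\psi)$.
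\end{proof}

Independence among the coefficients is less essential. The next theorem treats the flat distribution of \cite{sc15}, where each signal uses exactly $S$ atoms and the zero set is curved. It is proved in Appendix~\ref{app:fixed}.

\begin{theorem}\label{th:fixed}
For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let $x$ be uniformly distributed on the vectors in $\{0,\pm1\}^K$ with exactly $S\leq K/4$ non-zero entries. Let $L$ and $\lambda_p$ belong to the flat variable with $p=S/K$, and let $r,\tilde r$ be independent of $x$ and subgaussian with parameter $\rho\leq(1-\eta)\lambda_p$. If $\Phi x+r$ and $\Psi x+\tilde r$ have the same distribution and $\max\{\mu,1/K,d_s(\Phi,\Psi)\}\leq cL^{-5/2}$, then $d_s(\Phi,\Psi)=0$.
\end{theorem}

\section{Dictionary Learning via Residue Means}\label{sec:algo}
We return to independent coefficients. Given a rough estimate $\psi$ of an atom, consider the functions of one complex variable
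\begin{align*}
M(z)=\E e^{z\ip{\psi}{y}}\qquad\mbox{and}\qquad G(z)=\E\,y\,e^{z\ip{\psi}{y}},
\end{align*}
and denote the corresponding averages over $N$ signals by $\hat M$ and $\hat G$. Since $G(z)=\nabla M_y(z\psi)$, at a simple zero of $M$ with $\lambda(z)>\rho$ the signal mean $G(z)$ is exactly a multiple of an atom. To cover multiple zeros as well we use the residue of $G/M$.

Fix a window $a\geq0$, $b>0$ and a resolution $s\in(0,1]$, and set $J=\lceil6(b+3)\rceil$. Let $\mathcal D$ be the family of closed discs with centre in $s(\mathbb Z+i\mathbb Z)\cap\rect(a+s,b+s)$ and radius $s(1+\frac{2j-1}{2J})$, where $j=1,\ldots,J$.

\begin{algorithm}[Residue means, one atom]\label{algo}
Given a unit vector $\psi$ and $T$ batches of $2N$ signals, do for each batch:
\begin{itemize}
\item Using the first $N$ signals, choose among the discs in $\mathcal D$ that contain a zero of $\hat M$ a disc $D$ maximising $\hat\gamma(D)=\min_{z\in\partial D}|\hat M(z)|/\hat M(\re z)$.
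\item Using the other $N$ signals, calculate
\begin{align}\label{residue}
\bar\psi=\re\frac{1}{2\pi i}\oint_{\partial D}\frac{\hat G(z)}{\hat M(z)}\,dz
\end{align}
and store $\bar\psi/\|\bar\psi\|_2$. If a step is undefined, store $\psi$.
\end{itemize}
Among the balls centred at a stored vector find the smallest one that contains more than half of the stored vectors, and output its centre $\tilde\psi$.
\end{algorithm}

The last step is a standard way of boosting confidence, \cite{hssa}. Note that \eqref{residue} is a weighted sum of the signals, with weights depending only on the numbers $\ip{\psi}{y_n}$. For a whole input dictionary $\Psi$ we run the algorithm on each atom, using the same signals. Apart from scalar integrals this costs $O(dKN)$ per batch, as does one iteration of ITKM.

\subsection{Local analysis}
We first give a general result and afterwards specialise it to our examples.

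\begin{theorem}\label{th:local}
Assume that $|x(j)|\leq1$ and $\E x(j)^2\leq p$ for all $j$. Set $\alpha_j=\ip{\phi_j}{\psi}$, $\bar a=a+4s$ and $\bar b=b+4s$. Suppose that $\alpha_k>0$, that $m_k(\alpha_kz)=0$ for some $z\in\rect(a,b)$, and that
\begin{align}\label{cond}
\rho<\lambda(\bar a+i\bar b)\qquad\mbox{and}\qquad\bar b\,|\alpha_j|<\pi/2\quad\mbox{for all }j\neq k.
\end{align}
Define
\begin{align*}
\Lambda=\bar a^2\Big(\rho^2+p\sum_{j\neq k}\alpha_j^2e^{4\bar a|\alpha_j|}\Big),\qquad V=\max_{|t|\leq\bar a}\frac{m_k(2t)}{m_k(t)^2},\qquad H=1+pK+d\rho^2.
\end{align*}
There is a constant $C$, depending only on $s$ and an upper bound for $b$, such that for every $\et\in(0,1]$ and
\begin{align}\label{samples}
N\geq Ce^{C\Lambda}\,V\,(H\et^{-2}+a)
\end{align}
the output of Algorithm~\ref{algo} satisfies $\|\tilde\psi-\phi_k\|_2\leq\et$ except with probability $e^{-T/6}$.
\end{theorem}

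The main point is that there is no lower bound on $\et$. The noise and the other atoms, which are responsible for \eqref{floor}, now only affect the number of signals, through $\Lambda$ and the signal energy $H$. The factor $V$ is the price for the exponential weights. No supports are estimated, and the zero of $m_k$ does not have to be simple or known.

\begin{proof}
Write $\alpha=\alpha_k$ and $\bar\rect=\rect(\bar a,\bar b)$. All discs in $\mathcal D$ lie in $\rect(a+3s,b+3s)$.

\emph{Step 1: The residue is exact.} Let $w=y-\phi_kx(k)$, $W(z)=\E e^{z\ip{\psi}{w}}$ and $U(z)=\E\,we^{z\ip{\psi}{w}}$. By independence
\begin{align*}
M(z)=m_k(\alpha z)W(z)\qquad\mbox{and}\qquad\frac{G(z)}{M(z)}=\frac{m_k'(\alpha z)}{m_k(\alpha z)}\,\phi_k+\frac{U(z)}{W(z)}.
\end{align*}
The function $W(z)=M_r(z\psi)\prod_{j\neq k}m_j(\alpha_jz)$ has no zeros in $\bar\rect$. Indeed, by \eqref{cond} the first factor is covered by Theorem~\ref{th:zerofree} and the other factors have positive real part. So if $D\in\mathcal D$ contains $n$ zeros of $M$, counted with multiplicity, and none of them lies on $\partial D$, then
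\begin{align}\label{exact}
\frac1{2\pi i}\oint_{\partial D}\frac{G(z)}{M(z)}\,dz=\frac n\alpha\,\phi_k.
\end{align}

\emph{Step 2: There is a good disc.} For real $t$ we have $m_j(t)\leq1+pt^2e^{|t|}/2$. Together with Jensen's inequality this gives
\begin{align}\label{Wreal}
1\leq W(t)\leq e^{8\Lambda}\qquad\mbox{for }|t|\leq4\bar a.
\end{align}
Thus $8\Lambda-\log|W|$ is harmonic and non-negative on $\bar\rect$, and at most $8\Lambda$ on the real axis. Applying Harnack's inequality in vertical steps of length $s/2$ we get $|W|\geq e^{-C\Lambda}$ on $\rect(a+3s,b+3s)$.

Let $z_0$ be a grid point closest to the given zero of $m_k(\alpha\,\cdot)$, and let $t_0=\re z_0$. All discs in $\mathcal D$ centred at $z_0$ contain this zero. The function $f(z)=m_k(\alpha(t_0+z))/m_k(\alpha t_0)$ satisfies $f(0)=1$ and $|f(z)|\leq e^{|z|}$. By Lemma~\ref{lem:circle} we have $|m_k(\alpha z)|\geq m_k(\alpha t_0)/C$ on the boundary of one of these discs, say $D_0$, where also $m_k(\alpha\re z)\leq e^2m_k(\alpha t_0)$. Setting $\gamma(D)=\min_{\partial D}|M(z)|/M(\re z)$ we conclude that
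\begin{align}\label{gooddisc}
1\geq\gamma(D_0)\geq\gamma:=e^{-C\Lambda}/C.
\end{align}

\emph{Step 3: Concentration.} Expanding the fourth power gives $\E\|w-r\|_2^4\leq pK+3(pK)^2$. Since also $\E\|r\|_2^4\leq C(d\rho^2)^2$, we have $\E(1+\|w\|_2)^4\leq CH^2$. Let $z\in\bar\rect$ and $t=\re z$. Using $\|y\|_2\leq1+\|w\|_2$, independence, the Cauchy-Schwarz inequality and \eqref{Wreal}, we get
\begin{align}
N\,\E|\hat M(z)-M(z)|^2&\leq m_k(2\alpha t)W(2t)\leq e^{8\Lambda}VM(t)^2,\notag\\
N\,\E\|\hat G(z)-G(z)\|_2^2&\leq CH\,m_k(2\alpha t)W(4t)^{1/2}\leq Ce^{4\Lambda}VHM(t)^2,\notag\\
\|G(z)\|_2&\leq C\sqrt H\,m_k(\alpha t)W(2t)^{1/2}\leq Ce^{4\Lambda}\sqrt HM(t).\label{Gbound}
\end{align}
For $D\in\mathcal D$ define
\begin{align*}
\delta(D)=\max_{z\in D}\frac{|\hat M(z)-M(z)|+\|\hat G(z)-G(z)\|_2/\sqrt H}{M(\re z)}.
\end{align*}
The squared modulus of a holomorphic function at $z$ is at most its mean over the disc of radius $s$ around $z$. For $z\in D$ this disc lies in $\bar\rect$, and on it $M(\re\,\cdot)\leq e^{1+8\Lambda}M(\re z)$. Integrating the first two estimates over the $s$-neighbourhood of $D$ therefore gives
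\begin{align}\label{deltabound}
\E\,\delta(D)^2\leq Ce^{C\Lambda}V/N.
\end{align}

\emph{Step 4: The selected disc is good.} We have $|\mathcal D|\leq C(1+a)$. By \eqref{samples}, \eqref{deltabound} and Markov's inequality, with probability at least $0.9$ the first half of a batch satisfies $\delta(D)\leq\gamma/20$ for all $D\in\mathcal D$. The real part of a point in a disc of $\mathcal D$ again lies in a disc of $\mathcal D$, so in this case $|\hat\gamma(D)-\gamma(D)|\leq\gamma/9$ for all $D$. By Rouch\'e's theorem $D_0$ contains a zero of $\hat M$. Hence the selected disc satisfies $\gamma(D)\geq\gamma-2\gamma/9\geq\gamma/2$ and, again by Rouch\'e's theorem, contains $n\geq1$ zeros of $M$.

\emph{Step 5: Conclusion.} The second half of the batch is independent of the selected disc. So with probability at least $0.9$ it satisfies $\delta(D)^2\leq Ce^{C\Lambda}V/N$, and in particular $\delta(D)\leq\gamma/4$. On $\partial D$ we then have $|\hat M(z)|\geq\gamma M(\re z)/4$, and by \eqref{gooddisc} and \eqref{Gbound}
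\begin{align*}
\Big\|\frac{\hat G}{\hat M}-\frac GM\Big\|_2\leq\frac{\|\hat G-G\|_2}{|\hat M|}+\frac{\|G\|_2\,|\hat M-M|}{|M|\,|\hat M|}\leq Ce^{C\Lambda}\sqrt{\frac{VH}N}.
\end{align*}
If the constant in \eqref{samples} is large enough, $\bar\psi$ is within $\et/6$ of the vector \eqref{exact}, whose norm is at least one. So with probability at least $0.8$ the stored vector is within $\et/3$ of $\phi_k$.

By Hoeffding's inequality this holds for more than half of the batches, except with probability $e^{-T/6}$. The ball in the last step of the algorithm then has radius at most $2\et/3$ and contains one of these vectors.
\end{proof}

\begin{remark}\label{rem:time}
The functions $\hat M(z)/\hat M(\re z)$ and $\hat G(z)/\hat M(\re z)$ are Lipschitz with constant $2\max_n(1+\|y_n\|_2)^2$. If we examine the discs in decreasing order of $\hat\gamma$, then in a successful batch we only need winding numbers on circles with $\hat\gamma\geq\gamma/2$. So minima, winding numbers and integrals can be computed to the precision the proof needs on a mesh whose size is polynomial in $\max_n\|y_n\|_2$, $1/\gamma$ and $1/\et$.
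\end{remark}

From now on we abbreviate $\ell_p=\log(2/p)$ and denote the output dictionary by $\tilde\Psi$. The next two corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:flat}
Let the coefficients be all binary or all flat, with $1\leq S=pK\leq K/2$. Let $\eta\in(0,1)$, $\alpha\in[1/2,1]$ and $0\leq\theta\leq1/8$, and assume that
\begin{align*}
\rho\leq(1-\eta)\alpha\lambda_p,\qquad\ip{\phi_k}{\psi_k}\geq\alpha,\qquad|\ip{\phi_j}{\psi_k}|\leq\theta\alpha\quad\mbox{for all }j\neq k.
\end{align*}
Choose $a=L/\alpha$, $b=\pi/\alpha$ and $s=\eta/4$. There is $C$, depending only on $\eta$, such that for $\et\in(0,1]$ and
\begin{align*}
N\geq C\exp\Big(C\ell_p^2\big(\rho^2+Bp^{1-4\theta}\big)\Big)\cdot\frac KS\Big(\frac{S+d\rho^2}{\et^2}+\ell_p\Big)
\end{align*}
we have $d_s(\Phi,\tilde\Psi)\leq\et$ except with probability $Ke^{-T/6}$.
\end{corollary}

Since $\ell_p^2\sqrt p\leq C$ and $\ell_p^2\lambda_p^2\leq C\ell_p$, for bounded $B$ the exponential factor is at most polynomial in $K/S$. So every noise level up to a fixed fraction of the threshold can be handled with polynomially many signals, from a neighbourhood whose radius does not depend on the dimension.

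If the signal to noise ratio is bounded below, in the sense that $\rho^2=O(S/d)=O(pB)$, the exponential factor is a constant. Taking $\alpha=0.995$, $\eta=0.005$ and $\theta=1/8$ we get the following summary.

\begin{ocorollary}[\bf\ref{cor:flat}]
Let $B=O(1)$ and $\mu\leq1/50$. Let the coefficients be flat with $1\leq S\leq K/2$, and assume that $\rho\leq0.99\lambda_p$ and $\rho^2=O(S/d)$. For every $\et\leq1/\sqrt{\log K}$ and every input dictionary within distance $1/10$, one iteration of residue means on a total of $O(K\log K\,\et^{-2})$ signals reaches the error $\et$ with high probability.
\end{ocorollary}

This is the number of signals that ITKM uses in each of its iterations. For $\rho^2\approx S/d$ it is optimal up to the logarithm, since even with known coefficients Gaussian noise causes a squared error of order $d\rho^2/(pN)$ per atom, compare \cite{jeg}. The admissible sparsity levels include $S>d$.

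\begin{corollary}\label{cor:sparse}
There are $c,C>0$, depending only on $\beta$ and an upper bound for $B$, such that the following holds. Let the coefficients be $(p,\beta)$-sparse with $1/K\leq p\leq c$, and let $\mu\leq c$, $d_s(\Phi,\Psi)\leq c$ and $\rho^2\leq c/\ell_p$. Then for a window depending only on $p$ and $\beta$, for $\et\in(0,1]$ and for $N\geq Cp^{-C}K\et^{-2}$ we have $d_s(\Phi,\tilde\Psi)\leq\et$ except with probability $Ke^{-T/6}$.
\end{corollary}

\subsection{Global analysis}
Residue means only need an input of constant accuracy. At this accuracy the unknown cumulants of the noise can be tolerated, and we can use a tensor method for the initialisation.

\begin{theorem}\label{th:global}
For every $\beta\in(0,1]$, $B_0\geq1$ and even $q\geq4$ there are $c,C>0$ and a randomised algorithm with the following property. Let $B\leq B_0$ and $\mu\leq c$, let the coefficients be $(p,\beta)$-sparse, and assume that
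\begin{align*}
1\leq S=pK\leq cK\qquad\mbox{and}\qquad\rho^q\leq cp.
\end{align*}
Given $K$, $p$, a target error $\et\in(0,1]$ and $K^C+Cp^{-C}K\log K\,\et^{-2}$ signals, except with probability $1/K$ the algorithm returns in time polynomial in $K$ and $1/\et$ a dictionary $\tilde\Psi$ with $d_s(\Phi,\tilde\Psi)\leq\et$.
\end{theorem}

Already $q=4$ covers sparsity levels proportional to $d$ at constant signal to noise ratio, because then $\rho^4=O(p^2)$. For constant $p$, the part of the sample size that depends on the precision is again $O(K\log K\,\et^{-2})$. The proof is in Appendix~\ref{app:global}. Its initialisation combines the Gaussian rounding of \cite{mss,scst} with the certificates for subgaussian moments of \cite{dhpt}.

\section{Discussion}\label{sec:discussion}
We have seen that whether a limiting error is necessary depends on the noise in a precise way. If the noise may depend on the coefficients, it cannot be avoided. If the noise is independent and below the critical level, the dictionary can be learned at the rate $N^{-1/2}$ without any model for the noise. If the noise can imitate a coefficient, the corresponding atom is lost. Table~\ref{table} compares our algorithmic results with earlier ones, whose coefficient models differ from ours and from each other.

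\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
&noise&sparsity $S$&initialisation&limiting error\\\hline
ITKM \cite{sc15}&subgaussian&$d/(\ell\log K)$&needed&$K^{-\ell}$\\
MOD, ODL \cite{rusc}&none&$d/\log K$&needed&positive\\
Sum of squares \cite{mss}&none&$d$&not needed&constant\\
SPORADIC \cite{nowh}&none&$d/\operatorname{polylog}d$&not needed&$0$\\
Fourier PCA \cite{gvx}&Gaussian&$K$&not needed&$0$\\
Corollary~\ref{cor:flat}&subgaussian&$K$&needed&$0$\\
Theorem~\ref{th:global}&subgaussian&$d$&not needed&$0$\\
\end{tabular}
\caption{Polynomial time guarantees for overcomplete dictionaries, with constants omitted.\label{table}}
\end{table}

Several limitations remain. Our constants are large, we have not tested residue means numerically, and the running time of the initialisation is a polynomial of high degree. The algorithmic results need independent coefficients, and the global one also needs a bounded frame constant. For supports of fixed size we have only proved local identifiability, and general sign and permutation invariant coefficients are open. Finally, for small $p$ we do not know whether an efficient initialisation exists between the noise level $p^{1/q}$ of Theorem~\ref{th:global} and the threshold $\lambda_p$.

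\appendices
\section{Remaining Proofs}
\subsection{Proof of Theorem~\ref{th:fixed}}\label{app:fixed}
\emph{Step 1: The zero set is a graph.} Fix $k$ and split the argument of $M_x$ into its $k$-th entry $u$ and the remainder $w\in\CC^{K-1}$. Then
\begin{align*}
\binom KSM_x(u,w)=e_{S-1}\cosh u+e_S,
\end{align*}
where $e_n$ is the $n$-th elementary symmetric polynomial in the numbers $\cosh w(j)$. For $\|w\|_\infty\leq1/2$ these numbers lie in the disc $\mathcal C$ of radius $0.13$ around $1$.

The Grace-Walsh-Szeg\H o theorem, \cite{rasc}, states that a symmetric multi-affine polynomial with a zero in $\mathcal C^{K-1}$ also has a zero in $\mathcal C^{K-1}$ whose entries are all equal. Applying it to $e_{S-1}$ and to $e_S-te_{S-1}$ for $t\in\CC$, we see that $e_{S-1}\neq0$ and $e_S/e_{S-1}\in\cosh(L)\,\mathcal C$, where $\cosh L=(K-S)/S\geq3$. So
\begin{align*}
h(w)=i\pi+\operatorname{arcosh}(e_S/e_{S-1})
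\end{align*}
is holomorphic, with $h(0)=\zeta:=L+i\pi$ and $|h-\zeta|\leq1$. Since $L>1$, $\cosh$ is injective on the disc $|u-\zeta|\leq1$. On this disc $M_x(u,w)=0$ is therefore equivalent to $u=h(w)$.

As $h$ is symmetric and even in each variable, we can write $h(w)=\zeta+\nu\sum_jw(j)^2+h_4(w)$, where $h_4$ vanishes to fourth order. Cauchy's estimate on the diagonal gives $|\nu|\leq4/(K-1)$. Hence $|h_4|\leq2$, and $|h_4(w)|\leq32\|w\|_\infty^4$ by the Schwarz lemma. With another Cauchy estimate we get, for $\|w\|_\infty,\|\tilde w\|_\infty\leq\omega\leq1/4$,
\begin{align}\label{hlip}
|h(w)-\zeta|\leq C\omega^2,\qquad|h(w)-h(\tilde w)|\leq C\Big(\frac{\|w\|_1+\|\tilde w\|_1}K+\omega^3\Big)\|w-\tilde w\|_\infty.
\end{align}

\emph{Step 2: Comparing zeros.} Suppose that $\eps=d_s(\Phi,\Psi)=\|\phi_k-\psi_k\|_2>0$. Set
\begin{align*}
t=\sqrt c\,L^{-3/2}\qquad\mbox{and}\qquad v=\phi_k+t(\phi_k-\psi_k)/\eps.
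\end{align*}
Then $L\mu,L\eps\leq\sqrt c\,t$, and $\ip{\phi_k}{v}=1+t\eps/2$ and $\ip{\phi_k-\psi_k}{v}=t\eps+\eps^2/2$.

Let $|z-\zeta|\leq1$, so that $|z|\leq4L$. The vectors $w=(z\ip{\phi_j}{v})_{j\neq k}$ and $\tilde w=(z\ip{\psi_j}{v})_{j\neq k}$ have entries bounded by $\omega=16Lt\leq16\sqrt c$. By \eqref{hlip} the function $z\ip{\phi_k}{v}-h(w)$ differs from $z-\zeta$ by at most $Cc$. By Rouch\'e's theorem it has a zero $z$ with $|z-\zeta|\leq Cc$, which we now fix.

The generating function of the signals vanishes at $zv$. For small $c$, \eqref{levelcont} gives $\lambda(z)\geq e^{-Cc}\lambda_p>(1+t)\rho$, so $M_{\tilde r}(zv)\neq0$ by Theorem~\ref{th:zerofree}. It follows that $M_x(z\Psi^\star v)=0$. Since $|z\ip{\psi_k}{v}-\zeta|\leq Cc$, this means that $z\ip{\psi_k}{v}=h(\tilde w)$, and therefore
\begin{align*}
|z|t\eps\leq|h(w)-h(\tilde w)|.
\end{align*}
On the other hand we have $\|w-\tilde w\|_\infty\leq2|z|\eps$ and $\omega^3\leq Cct$. Using $B\leq1+K\mu$ we also have
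\begin{align*}
\max\{\|w\|_1,\|\tilde w\|_1\}/K\leq4L\big(\mu+t\sqrt{B/K}+2\eps\big)\leq C\sqrt c\,t.
\end{align*}
So \eqref{hlip} gives $|h(w)-h(\tilde w)|\leq C\sqrt c\,|z|t\eps$, which is a contradiction for small $c$.\qed

\subsection{Proof of Corollaries~\ref{cor:flat} and \ref{cor:sparse}}\label{app:cor}
In both cases we check the assumptions of Theorem~\ref{th:local} for $\psi=\psi_k$ and take a union bound over $k$.

In Corollary~\ref{cor:flat} the zero $(L+i\pi)/\alpha_k$ lies in $\rect(a,b)$. By \eqref{levelcont} we have $\lambda(\bar a+i\bar b)\geq e^{-\eta}\alpha\lambda_p>\rho$. Also $\bar b|\alpha_j|\leq(\pi+1)/8$, so \eqref{cond} holds. From $L\leq\ell_p$, $\bar a|\alpha_j|\leq\theta(L+1)$ and $\sum_j\alpha_j^2\leq B$ we get $\Lambda\leq C\ell_p^2(\rho^2+Bp^{1-4\theta})$. Finally $V\leq2/p$, because every value of $x(k)$ has probability at least $p/2$.

In Corollary~\ref{cor:sparse} take $a_0,b_0$ from Lemma~\ref{lem:sparse} and choose $a=2a_0$, $b=2b_0$ and $s=1$. As $\alpha_k\geq1/2$, the window contains a zero. We have $\bar b\leq\bar a\leq C\ell_p$ and $\bar b\leq C$, so $\lambda(\bar a+i\bar b)^2\geq1/(\bar a\bar b)\geq1/(C\ell_p)$. Since $|\alpha_j|\leq2c$, for small $c$ we obtain \eqref{cond} as well as $4\bar a|\alpha_j|\leq\ell_p/2$. Thus $\Lambda\leq C\ell_p^2(\rho^2+B\sqrt p)\leq C\ell_p$. Moreover $V\leq e^{2\bar a}\leq p^{-C}$ and $H\leq3K$.\qed

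\subsection{Proof of Theorem~\ref{th:global}}\label{app:global}
Let $\delta>0$ be a small constant, to be chosen in terms of $\beta,B_0,q$, and let $c\leq\delta$ be small in terms of $\delta$. Constants $C_1$ depend only on $\beta,B_0,q$, while constants $C$ may also depend on $\delta$.

For a symmetric tensor $\ten$ of order $q$ let $\ten(u)=\ten(u,\ldots,u)$. Let $\ten[u]$ be the matrix $\ten(u,\ldots,u,\cdot,\cdot)$, and let $\|\ten\|$ be the operator norm of the $d\times d^{q-1}$ unfolding. We call $\ten$ \emph{$\delta$-certified} if both polynomials $\delta\|u\|_2^q\pm\ten(u)$ are sums of squares. By polarisation this implies $\|\ten[u]\|_{2,2}\leq C_1\delta$ for unit vectors $u$. A tensor with Frobenius norm at most $\delta$ is $\delta$-certified, as its square unfolding shows.

We use three published results.
\begin{itemize}
\item If $r$ is subgaussian with parameter $\rho$, then $C_1\rho^q\|u\|_2^q-\E\ip{u}{r}^q$ is a sum of squares, \cite[Theorem 1.6]{dhpt}.
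\item The polynomials $\frac1q\sum_{i\leq q}t_i^q\pm t_1\cdots t_q$ are sums of squares, \cite{hu}.
\item For symmetric $d\times d$ matrices $A_i$ and independent standard Gaussians $g_i$ we have $\E\|\sum_ig_iA_i\|_{2,2}\leq\big(2\log(2d)\|\sum_iA_i^2\|_{2,2}\big)^{1/2}$, \cite[Theorem 4.1.1]{tr15}.
\end{itemize}

\emph{Step 1: Cumulants.} The $q$-th cumulant tensor of $y$, divided by $p$, equals $\ten_0+\ten_r$. Here $\ten_0=\sum_k\kappa_k\phi_k^{\otimes q}$, while $p\kappa_k$ and $p\ten_r$ are the $q$-th cumulants of $x(k)$ and $r$.

The $q$-th cumulant of a variable $\xi$ is $\E\xi^q$ plus a fixed linear combination of products of at least two moments, whose orders sum to $q$. For $\xi=x(k)$, H\"older's inequality gives $|\E\xi^n|\leq p^{1-n/q}(\E\xi^q)^{n/q}$, so each product has modulus at most $p\,\E\xi^q$. For small $c$ we get
\begin{align*}
\kappa:=\beta^{q+1}/2\leq\kappa_k\leq2.
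\end{align*}
For $\xi=\ip ur$ each product can be written as $\E\prod_{i\leq q}\ip{u}{r_i}$, where every $r_i$ is distributed like $r$. The first two results above then show that $\ten_r$ is $(C_1\rho^q/p)$-certified.

Since $\E\|y\|_2^{2q}\leq K^C$ and $p\geq1/K$, by Chebyshev's inequality the empirical moments of $K^C$ signals give a symmetric estimate $\hat\ten$ of $\ten_0+\ten_r$ with Frobenius error at most $\delta/4$, except with probability $1/(3K)$. For small $c$, $\hat\ten-\ten_0$ is then $(\delta/2)$-certified.

\emph{Step 2: A semidefinite programme.} The Gram matrix of the vectors $\phi_k^{\otimes(q-1)}$ has absolute row sums at most $\max_k\sum_j\ip{\phi_j}{\phi_k}^2\leq B_0$, so $\|\ten_0\|\leq2B_0$. We compute a symmetric tensor $\ten$ such that
\begin{align*}
\hat\ten-\ten\mbox{ is $\delta$-certified}\qquad\mbox{and}\qquad\|\ten\|\leq3B_0.
\end{align*}
These are semidefinite constraints which $\ten_0$ satisfies with constant slack, so this takes polynomial time. The difference $\ten-\ten_0$ is $2\delta$-certified.

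\emph{Step 3: Candidates.} Contract $\ten$ with a tensor $g$ of order $q-2$ with independent standard Gaussian entries. Call the resulting matrix $A(g)$, and let $u$ be a unit eigenvector for its largest eigenvalue. By the third result above, $\E\|A(g)\|_{2,2}\leq\sigma:=3B_0\sqrt{2\log(2d)}$.

For fixed $k$ decompose $g=g_k\phi_k^{\otimes(q-2)}+g^\perp$ into independent orthogonal parts, so that $A(g)=g_k\ten[\phi_k]+A(g^\perp)$. By Jensen's inequality $\E\|A(g^\perp)\|_{2,2}\leq\sigma$. Hence with probability at least $\frac12\P(g_k\geq2\sigma/\delta)\geq K^{-C}$ we have $g_k>0$ and
\begin{align*}
\|A(g)/g_k-\kappa_k\phi_k\phi_k^\star\|_{2,2}\leq\delta+C_1\delta+2\mu^2B_0.
\end{align*}
In this case $u$ is within $C_1\delta$ of $\pm\phi_k$. After $K^C$ independent draws of $g$ we have such a candidate for every $k$, except with probability $1/(3K)$.

\emph{Step 4: Testing.} Let $Q$ be the orthogonal projection onto $u^\perp$. We accept a candidate $u$ if
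\begin{align*}
\ten(u)\geq\kappa/2\qquad\mbox{and}\qquad\|Q\,\ten[u]\|_{2,2}\leq\sqrt\delta.
\end{align*}
The map $u\mapsto\ten_0[u]$ is even and $C_1$-Lipschitz on the sphere. So the candidates singled out in Step 3 satisfy $\|\ten[u]-\kappa_kuu^\star\|_{2,2}\leq C_1\delta$, and they are accepted if $\delta$ is small.

Conversely let $u$ be accepted, set $w=\Phi^\star u$ and let $w(k)$ be an entry of largest modulus. Then $\kappa/4\leq\ten_0(u)\leq2B_0\,w(k)^{q-2}$. Further
\begin{align*}
Q\,\ten_0[u]\phi_k=\kappa_kw(k)^{q-2}Q\phi_k+Q\sum_{j\neq k}\kappa_jw(j)^{q-2}\ip{\phi_j}{\phi_k}\phi_j.
\end{align*}
The left hand side has norm at most $\sqrt\delta+C_1\delta$, and the last term has norm at most $2\mu B_0$. So $\|Q\phi_k\|_2\leq C_1\sqrt\delta$, and $u$ is within $C_1\sqrt\delta$ of $\pm\phi_k$. For small $\delta$, a maximal set of accepted candidates with mutual inner products at most $1/2$ in modulus thus forms a dictionary $\Psi$ with $K$ atoms and $d_s(\Phi,\Psi)\leq C_1\sqrt\delta$.

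\emph{Step 5: Refinement.} For small $\delta$ and $c$ the assumptions of Corollary~\ref{cor:sparse} hold, since $\rho^2\ell_p\leq(cp)^{2/q}\ell_p\leq C_1c^{2/q}$. We apply it with fresh signals and $T=\lceil6\log(3K^2)\rceil$. Here $1/\gamma\leq p^{-C}\leq K^C$, so by Remark~\ref{rem:time} the running time is polynomial.\qed

\section{Analytic Estimates \& Technicalities}
\begin{lemma}\label{lem:minorant}
Let either $g(t)=t^2-\frac14$, or $g(t)=e^{Lt}-(1+L\tau+2Lt)e^{-Lt}$ with $L>0$ and $\tau=\tanh(L/2)$. Then there are $c_1,c_2\in\R$ such that $g(t)\geq c_1\cos\pi t+c_2\sin\pi t$ for all $t\in\R$.
\end{lemma}
\begin{proof}
In both cases direct calculation gives $g(-\frac12)=-g(\frac12)$ and $g'(-\frac12)=-g'(\frac12)$. So we can choose $c_1,c_2$ such that $F(t)=g(t)-c_1\cos\pi t-c_2\sin\pi t$ and $F'$ both vanish at $\pm\frac12$.

The function $h=F''+\pi^2F=g''+\pi^2g$ first decreases and then increases strictly. This is clear in the first case. In the second case it holds because
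\begin{align*}
e^{Lt}h'(t)=L(L^2+\pi^2)\big(e^{2Lt}+2Lt+L\tau-1\big)-4L^3
\end{align*}
increases strictly from $-\infty$ to $\infty$. Integration by parts gives $\int_{-1/2}^{1/2}h(t)\sin\pi(t-t_0)\,dt=0$ for all $t_0$, so $h$ changes sign at least twice in $(-\frac12,\frac12)$. Hence there are $-\frac12<t_1<t_2<\frac12$ such that $h$ is negative on $(t_1,t_2)$, positive and increasing on $(t_2,\infty)$, and positive and decreasing on $(-\infty,t_1)$.

Solving the differential equation we get
\begin{align*}
\pi F(t)=\int_{1/2}^t\sin(\pi(t-v))\,h(v)\,dv.
\end{align*}
For $t\in[t_2,\frac12]$ this equals $\int_t^{1/2}\sin(\pi(v-t))h(v)\,dv\geq0$. For $t\geq\frac12$ it equals $\int_0^{t-1/2}\sin(\pi v)h(t-v)\,dv$. This is non-negative by the second mean value theorem, since $h(t-v)$ is positive and decreasing in $v$. The mirrored argument gives $F\geq0$ on $(-\infty,t_1]$.

On $[t_1,t_2]$ the function $f(t)=F(t)/\cos\pi t$ satisfies $(f'\cos^2\pi t)'=h\cos\pi t\leq0$. So $f$ attains its minimum at an endpoint, where it is non-negative.
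\end{proof}

\begin{lemma}\label{lem:circle}
Let $f$ be entire with $f(0)=1$ and $|f(z)|\leq e^{|z|}$. Let $R=b+3$, $J=\lceil6R\rceil$, $0<s\leq1$ and $|z_0|\leq b+1$. Then for some $j\in\{1,\ldots,J\}$ we have
\begin{align*}
|f(z)|\geq e^{-4R}\Big(\frac s{6JR}\Big)^J\qquad\mbox{whenever }|z-z_0|=s\Big(1+\frac{2j-1}{2J}\Big).
\end{align*}
\end{lemma}
\begin{proof}
By Jensen's formula $f$ has at most $2eR<J$ zeros in the disc $|z|<2R$. So one of the $J$ circles, which all lie in $|z|\leq R$, has distance at least $s/(2J)$ from all zeros. Divide $f$ by the Blaschke product of its zeros in $|z|<2R$. The quotient $g$ has no zeros in this disc and satisfies $|g|\leq e^{2R}$ and $|g(0)|\geq1$. Harnack's inequality for $2R-\log|g|$ gives $|g|\geq e^{-4R}$ on $|z|\leq R$. There the Blaschke factor of a zero $\zeta$ has modulus at least $|z-\zeta|/(3R)$.
\end{proof}

The last lemma is in the spirit of quantitative versions of Marcinkiewicz's theorem, compare \cite{misa}.

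\begin{lemma}\label{lem:sparse}
If $\xi$ is $(p,\beta)$-sparse with $p\leq\beta/1600$, then $M_\xi$ has a zero in $\rect(a_0,b_0)$, where
\begin{align*}
b_0=36\beta^{-4/3}\qquad\mbox{and}\qquad a_0=b_0+\frac1\beta\log\frac2{\beta p}.
\end{align*}
\end{lemma}
\begin{proof}
After a sign change we may assume that $\P(\xi\geq\beta)\geq\beta p/2$. Let $\P_t$ have density $e^{t\xi}/M_\xi(t)$ with respect to $\P$. The probability $\P_t(\xi\neq0)$ is at most $p$ for $t=0$ and at least $1/2$ for $t=a_0-b_0$. So it equals $1/14$ for some $t$ in between. For this $t$ we have
\begin{align*}
\P_t(\xi\neq0,\ \xi\leq\beta/2)\leq pe^{t\beta/2}\leq\sqrt{2p/\beta}\leq1/28.
\end{align*}
Hence the moments $\nu_n$ of $\xi$ under $\P_t$ satisfy $\nu_4\geq\beta^4/448$. By H\"older's inequality $|\nu_1\nu_3|$ and $\nu_2^2$ are at most $\nu_4/14$, so the fourth cumulant under $\P_t$ is
\begin{align*}
\nu_4-4\nu_1\nu_3-3\nu_2^2+12\nu_2\nu_1^2-6\nu_1^4\geq\nu_4/2\geq\beta^4/896.
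\end{align*}
Suppose that $M_\xi(t+z)\neq0$ for $|z|<b_0$. Then $\log(M_\xi(t+z)/M_\xi(t))$ is holomorphic on this disc, vanishes at $0$ and has real part at most $b_0$. By the Borel-Carath\'eodory inequality its fourth Taylor coefficient is at most $2b_0^{-3}$. This gives $b_0^3\leq48\cdot896\,\beta^{-4}<36^3\beta^{-4}$, a contradiction.
\end{proof}

\end{document}
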